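# Learning quantum dynamics incoherently without entangling gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incoherent learner must reconstruct the dynamics of a quantum system from classical measurement records. Known methods that handle every efficiently representable unitary rely on entangling circuits, and random product measurements can need exponentially many samples. We show that the learner needs no entangling gate if the target may act several times before it is measured. A single non-adaptive experiment, which separates calls to the target by random single-qubit gates and qubit rearrangements, learns every $n$-qubit circuit of $G$ gates to Hilbert–Schmidt cost $\epsilon$ from $\widetilde O(n^3G/\epsilon)$ calls. The result follows from a soundness theorem for cross-entropy benchmarking that holds for every ideal gate and against every channel. Single-qubit gates alone suffice when the target has inverse-polynomial operator entanglement across every cut. In that setting we also prove that $\Omega(n/\log n)$ calls per shot are necessary.

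## I. Introduction

Many quantum systems have complicated native dynamics and only simple calibrated controls. We would like to turn such dynamics into a circuit description that can be studied or run elsewhere. Jerbi et al. [1] asked whether this can be done *incoherently*, with only classical data passing from the target to the model. They showed that global Clifford measurements learn every polynomial-size circuit, and that Pauli measurements learn low-entangling unitaries. They also found linear-depth circuits for which random product inputs and Pauli measurements need exponentially many samples.

Later work sharpened this divide. Zhao et al. [2] learned $G$-gate unitaries to cost $\epsilon$ with $\widetilde O(G/\epsilon)$ calls, using Choi states and global Clifford measurements. Such measurements can be replaced by entangling circuits of logarithmic depth [3]. For reading out general states on a line without feed-forward, that depth is necessary [4]. Single-qubit measurements learn constant-depth circuits [5] and certify almost all states [6]. They can certify all states, but only if the bases are adapted within each shot [7]. These results suggest that a non-adaptive learner of strongly entangling dynamics needs entangling gates of its own.

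We show that it does not. A unitary, unlike a state, can be applied again, and the target can supply the entanglement needed for its own readout. We call it repeatedly, insert random non-entangling gates between the calls, and measure every qubit once at the end. The experiment uses no ancillas, inverses or feed-forward, and it does not depend on the ansatz. It learns every efficiently representable unitary from polynomially many calls. The price is that the target must stay coherent over many calls, and we prove that long shots are unavoidable for non-adaptive single-qubit protocols.

The experiment itself is a form of cross-entropy benchmarking [8], which is used in practice to fit and benchmark gates [9,10]. Scrambling with native dynamics was proposed in Ref. [11], and reusing random gate sequences for many estimates was developed in Ref. [12]. The closest rigorous analyses assume that the error is small compared with the spectral gap of the circuit ensemble [13], or that the gates are random and the noise is local [14]. In other regimes a high cross-entropy score need not indicate high fidelity [15]. Our contribution is a guarantee that assumes nothing about the ideal gate, or about the form and size of its error.

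## II. Background

Let $\mathcal N$ be an unknown channel on $n\ge2$ qubits, the same at every call, and let $V$ be a candidate unitary. The cost $C(\mathcal N,V)$ is one minus the fidelity of their Choi states. For a unitary target $U$ it is the Hilbert–Schmidt cost
$$C(U,V)=1-4^{-n}|\mathrm{Tr}\,U^\dagger V|^2 .$$

We consider two control groups. The group $\mathcal G_1$ consists of tensor products of single-qubit Clifford gates. The group $\mathcal G_\pi$ is generated by $\mathcal G_1$ and the permutations of the qubits, which can be implemented by moving atoms or ions. Both groups map product states to product states.

A *shot of length $m$* draws $L=(L_0,\dots,L_m)$ independently and uniformly from the control group. Starting from $|0^n\rangle$, it applies
$$L_0,\ \mathcal N,\ L_1,\ \mathcal N,\ \dots,\ \mathcal N,\ L_m$$
and measures in the computational basis. We write $p_{\mathcal N}(z|L)$ for the outcome distribution. Only the classical record $(L,z)$ leaves the target, so the protocol is incoherent in the sense of Ref. [1]. The lower bound proved there concerns one call per shot.

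Candidates are trained on the clipped cross-entropy score
$$s_V(L,z)=\min\{2^np_V(z|L),\,4\},\qquad S(\mathcal N,V)=\mathbb E_L\,\mathbb E_{z\sim p_{\mathcal N}}\,s_V(L,z).$$
Our question is: *does a high score force a low cost, whatever the target and the candidate are?*

## III. Results

### A. Non-entangling controls

With controls from $\mathcal G_\pi$, the answer is yes. Formal statements and proofs are in Appendix B.

**Theorem 1** (Faithfulness of the score (informal))**.** *Let $m\ge 9000\,n^3/\epsilon$. For every unitary $V$ and every channel $\mathcal N$,*
$$S(V,V)\ge \tfrac43,\qquad\text{and}\qquad C(\mathcal N,V)\ge\epsilon\ \Longrightarrow\ S(\mathcal N,V)\le 1.1 .$$

A constant number of shots therefore certifies any $n$-qubit gate, however complex. The score is bounded and the data do not depend on $V$, so $O(\log M)$ shots test $M$ candidates at once. A covering net then gives our main result.

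**Theorem 2** (Power of incoherent learning without entangling gates (informal))**.** *Every unitary made of $G$ two-qubit gates can be learned to cost $\epsilon$ from $\widetilde O(G)$ non-adaptive shots with controls from $\mathcal G_\pi$. The total number of calls is $\widetilde O(n^3G/\epsilon)$.*

The dependence on $G$ is optimal up to logarithms, even for coherent learners [2].

The proof of Theorem 1 follows the correlation between two experiments that share their controls, one running $\mathcal N$ and the other $V$. As for random circuits [16], this correlation evolves under a transfer operator on Pauli strings. Results on unitary designs do not apply, because $V$ may scramble slowly or not at all. We show instead that any disagreement between $\mathcal N$ and $V$ damps every mode of the transfer operator except possibly one.

The exception really occurs. The antiunitary map that reverses all spins commutes with every control, so a unitary and its spin-reversed version share an undamped mode. The same symmetry separates odd from even interactions in Hamiltonian simulation [17]. However, exciting this mode from a product input would amount to applying a universal NOT gate [18] to every qubit. No channel does this with more than exponentially small fidelity.

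### B. Single-qubit controls

If the qubits cannot be moved, the interactions of $V$ can replace the permutations. Define
$$\eta(V)=\min_{X}\left(1-\mathrm{Tr}\,\rho_X^2\right),$$
where $\rho_X$ is the marginal of the Choi state of $V$ on a nonempty proper subset $X$ of its $2n$ qubits. This quantity vanishes exactly when $V$ is a tensor product of two smaller unitaries, up to a relabelling of the outputs.

**Theorem 3** (Power of incoherent learning with single-qubit gates (informal))**.** *For unitaries with $\eta(V)\ge\eta$, Theorems 1 and 2 hold with controls from $\mathcal G_1$ and shots of length $m=O(n^3/\epsilon+n^6/\eta)$. Learning takes $\widetilde O(mG)$ calls.*

The shallow algorithm of Ref. [1] needs an upper bound on how much the target entangles. Theorem 3 needs only a weak lower bound. It covers the GHZ-like unitaries used there as hard instances, which have $\eta=1/2$.

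Long shots are essential, as we prove in Appendix C.

**Theorem 4** (Limit of incoherent learning with short sequences (informal))**.** *There is a constant $c>0$ such that every non-adaptive protocol with single-qubit gates and at most $cn/\log n$ calls per shot needs $2^{\Omega(n/\log n)}$ shots to learn polynomial-size circuits. This holds even under the promise $\eta\ge1/10$.*

## IV. Discussion

For non-adaptive learning with product inputs and measurements, the obstruction found in Ref. [1] disappears once the target can be applied polynomially many times in a shot. This separates dynamics from states, which cannot all be certified efficiently by non-adaptive product measurements [7].

Our guarantees concern the number of calls. Evaluating the score requires simulating the candidate, and we maximize it by exhaustive search. Under a standard cryptographic assumption, no learner for general circuits is computationally efficient [2]. We have also taken the controls and readout to be ideal. Imperfections that change the law of a shot by $\tau$ in total variation shift every mean score by at most $4\tau$, so a small constant $\tau$ is tolerated.

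Two questions remain open. At constant accuracy, the shot length needed in Theorem 1 lies between order $n$ and order $n^3$. We also have not removed the permutations for every unitary. The main difficulty is a target whose parts are coupled at many widely separated strengths.

---

# Supplementary Material

## Appendix A: Preliminaries

For operators we use $\langle A,B\rangle=2^{-n}\mathrm{Tr}\,A^\dagger B$ and its norm $\|A\|_2$. The letters $P,Q$ denote Pauli strings, and $|P|$ is the size of the support. Products of Pauli strings are taken modulo phase when they serve as labels. We write $P\sim Q$ if $P$ and $Q$ anticommute, and $Z_A$ for $Z$ on every qubit of a set $A$.

The Pauli transfer matrix of $\mathcal N$ is $(R_{\mathcal N})_{QP}=\langle Q,\mathcal N(P)\rangle$. It is orthogonal for a unitary. If a channel $\mathcal E$ has Kraus operators $E_k$, then $\chi(Q)=\sum_k|\langle Q,E_k\rangle|^2$ is a probability distribution, $\chi(I)=1-C(\mathcal E,I)$, and
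$$(R_{\mathcal E})_{PP}=1-2\Pr_{Q\text{ drawn from }\chi}[\,Q\sim P\,].\tag{A1}$$

Let $\mathcal H$ be the space of real functions $x$ on Pauli strings that have $x(I)=0$ and are invariant under the control group. For $\mathcal G_1$ they depend only on the support, and for $\mathcal G_\pi$ only on its size. We use the norm $\|x\|^2=\sum_Px(P)^2$ and write $D_x$ for the diagonal matrix with entries $x(P)$.

The *twirl* $\Xi\mapsto\mathbb E_L R_L\Xi R_L^{\mathsf T}$ is an orthogonal projection for the Frobenius norm. It deletes off-diagonal entries and averages the diagonal over orbits. Define $T:\mathcal H\to\mathcal H$ by
$$D_{Tx}=\text{twirl of }R_{\mathcal N}D_xR_V^{\mathsf T}.$$
Then $D_{T^{\mathsf T}x}$ is the twirl of $R_{\mathcal N}^{\mathsf T}D_xR_V$.

**Lemma A.1** (Transfer operator)**.** *Let $v\in\mathcal H$ be given by $v(P)=3^{-|P|}$ for $P\ne I$. Then $\|v\|^2\le(4/3)^n$ and*
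$$S(\mathcal N,V)\le 2^n\,\mathbb E_L\sum_zp_{\mathcal N}(z|L)\,p_V(z|L)=1+\langle v,T^mv\rangle .$$

*Proof.* Let $\rho$ and $\rho'$ be the states of the two experiments, and consider the matrix with entries $\mathbb E_L[\mathrm{Tr}(P\rho)\,\mathrm{Tr}(Q\rho')]$. After $L_0$ it equals $e_Ie_I^{\mathsf T}+D_v$, where $e_I$ is the basis vector of the identity string.

Each call followed by a control multiplies this matrix by $R_{\mathcal N}$ on the left and $R_V^{\mathsf T}$ on the right, and then twirls it. This fixes $e_Ie_I^{\mathsf T}$, so the final matrix is $e_Ie_I^{\mathsf T}+D_{T^mv}$. By Parseval's identity, the unclipped score is the sum of its diagonal entries over $\{I,Z\}^{\otimes n}$, which is $1+\langle v,T^mv\rangle$. Finally, $\|v\|^2=\sum_{k\ge1}\binom nk3^{-k}$. ∎

Put $\ell(Q)=1-\|\mathcal N^\dagger(Q)\|_2^2$ and $\ell[x]=\sum_Q\ell(Q)x(Q)^2$. Both vanish for a unitary target.

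**Lemma A.2** (Loss)**.** *For Pauli strings $P$ and $Q$,*
$$\big\|\mathcal N^\dagger([P,Q])-[\mathcal N^\dagger(P),\mathcal N^\dagger(Q)]\big\|_2\le2\sqrt{\ell(Q)},\qquad \sqrt{\ell(PQ)}\le\sqrt{\ell(P)}+\sqrt{\ell(Q)} .$$
*Moreover $\|T^{\mathsf T}x\|^2\le\|R_{\mathcal N}^{\mathsf T}D_xR_V\|_F^2=\|x\|^2-\ell[x]$. In particular, $T$ is a contraction.*

*Proof.* Write $\mathcal N^\dagger(O)=J^\dagger(O\otimes I)J$ for an isometry $J$, and let $\Delta_Q=(I-JJ^\dagger)(Q\otimes I)J$. Then $\|\Delta_Q\|_\infty\le1$ and $\|\Delta_Q\|_2^2=\ell(Q)$. The two inequalities follow from
$$\mathcal N^\dagger(PQ)-\mathcal N^\dagger(P)\mathcal N^\dagger(Q)=\Delta_P^\dagger\Delta_Q,\qquad \Delta_{PQ}=\Delta_P\,\mathcal N^\dagger(Q)+(I-JJ^\dagger)(P\otimes I)\Delta_Q .$$
For the last claim, $R_V$ is orthogonal and column $Q$ of $R_{\mathcal N}^{\mathsf T}$ has squared norm $1-\ell(Q)$. ∎

We use three published facts.

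- **(F1)** In every nontrivial irreducible representation of the symmetric group on $n$ letters, the average of all transpositions acts as a scalar at most $1-2/(n-1)$ [19].
- **(F2)** For $0<\zeta\le1$, the two-qubit unitaries have a $\zeta$-net in operator norm of size at most $(6/\zeta)^{32}$ [20].
- **(F3)** Let $f$ be a function of independent Haar unitaries of dimensions at least $d$. If $f$ is $\lambda$-Lipschitz for the Euclidean sum of their Frobenius distances, then $\Pr[f\ge\mathbb Ef+t]\le\exp(-\Omega(dt^2/\lambda^2))$ [21].

## Appendix B: The power of repeated calls

### 1. Summary of the algorithm

The learner collects $N$ independent shots. It returns the candidate with the largest empirical mean of $s_V$ in a finite list. We show that accurate candidates score well, then that inaccurate ones do not, and finally we bound $N$.

### 2. Accurate candidates

**Lemma B.1.** *For either control group and every $m$,*
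$$S(\mathcal N,V)\ge\tfrac43-4\sqrt{m\,C(\mathcal N,V)} .$$

*Proof.* First let $\mathcal N=V$. Take $z$ uniform and set $q=2^np_V(z|L)$, so that $\mathbb Eq=1$ and $S(V,V)=\mathbb E[q\min\{q,4\}]$.

Appending an independent random Clifford gate $g$ on qubit 1 does not change the law of $L_m$. Condition on everything except $g$ and $z_1$. Qubit 1 is then in a pure state with some unit Bloch vector $r$, chosen arbitrarily if $z_2,\dots,z_n$ has probability zero. Hence $q=\omega h$, where $\omega$ is fixed by the conditioning, $h=1+r\cdot e$, and $e$ is uniform on the six axis directions.

Conditionally, $\mathbb Eh=1$ and $\mathbb Eh^2=4/3$. Therefore $\mathbb E\omega=1$ and $\mathbb E[qh]=4/3$. Since $0\le h\le2$, we have $q\min\{q,4\}\ge2qh-h^2$. It follows that $S(V,V)\ge4/3$.

In general let $F=1-C(\mathcal N,V)$. By mixing Kraus operators unitarily, we may assume that one of them satisfies $\langle V,E_0\rangle=\sqrt F$. The true output state dominates $|\phi\rangle\langle\phi|$, where $\phi=L_mE_0\cdots E_0L_0|0^n\rangle$. Let $\psi$ be the ideal output. Averaging over $L_{m-1},\dots,L_0$ in turn gives $\mathbb E\langle\psi|\phi\rangle=F^{m/2}$. The mean output fidelity is thus at least $F^m$.

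The two laws of $(L,z)$ therefore have total variation distance at most $\sqrt{1-F^m}\le\sqrt{m(1-F)}$. The claim follows because the score lies in $[0,4]$. ∎

### 3. Inaccurate candidates

For $x\in\mathcal H$ and $Q\neq I$, define
$$\Lambda(x)=2\|x\|^2-\|Tx\|^2-\|T^{\mathsf T}x\|^2,\qquad E_Q^\pm(x)=\sum_{P\sim Q}\big(x(P)\pm x(PQ)\big)^2 .$$
By local Clifford invariance, $E^\pm_Q(x)$ depends on $Q$ only through its support. The next lemma bounds these explicit forms by the norm lost in one step.

**Lemma B.2** (Energy inequality)**.** *Let $\sigma$ be a single-qubit Pauli operator. Write $\mathcal N^\dagger(\sigma)=\sum_Q a_QQ$ and $V^\dagger\sigma V=\sum_Q b_QQ$. For all $x\in\mathcal H$,*
$$\ell(\sigma)E_\sigma^+(x)+\sum_{Q\ne I}\Big[(a_Q+b_Q)^2E^-_Q(x)+(a_Q-b_Q)^2E^+_Q(x)\Big]\le20\,\Lambda(x).\tag{B1}$$
*If $C(\mathcal N,V)\ge\epsilon$, then*
$$\min_{Q\ne I}E_Q^+(x)\le\frac{15n}{\epsilon}\Lambda(x).\tag{B2}$$

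*Proof.* Let $A=\mathcal N^\dagger(\sigma)$, $B=V^\dagger\sigma V$, $y=Tx$ and $\Xi=R_{\mathcal N}^{\mathsf T}D_yR_V$. The Frobenius inner product of $\Xi$ and $D_x$ is $\langle y,Tx\rangle=\|y\|^2$. Lemma A.2 then gives
$$\|\Xi-D_x\|_F^2+\ell[y]=\|x\|^2-\|Tx\|^2.\tag{B3}$$

For Hermitian $H$, let $K_H$ be the matrix of $O\mapsto\frac i2[H,O]$ in the Pauli basis. Its operator norm is at most $\|H\|_\infty$. The matrix $K_\sigma$ preserves supports, so it commutes with $D_y$. Also $K_\sigma R_V=R_VK_B$. Hence
$$K_A\Xi-\Xi K_B=(K_AR_{\mathcal N}^{\mathsf T}-R_{\mathcal N}^{\mathsf T}K_\sigma)D_yR_V .$$
By Lemma A.2, column $Q$ of the matrix in parentheses has norm at most $\sqrt{\ell(Q)}$. With (B3) and Cauchy–Schwarz we obtain
$$\|K_AD_x-D_xK_B\|_F^2\le\Big(\sqrt{\ell[y]}+2\|\Xi-D_x\|_F\Big)^2\le5\big(\|x\|^2-\|Tx\|^2\big).$$

The $(PQ,P)$ entry of $K_AD_x-D_xK_B$ vanishes unless $P\sim Q$. In that case it equals, up to sign,
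$$a_Qx(P)-b_Qx(PQ)=\tfrac{a_Q+b_Q}2\big(x(P)-x(PQ)\big)+\tfrac{a_Q-b_Q}2\big(x(P)+x(PQ)\big).$$
When we square and sum, the cross terms cancel under $P\leftrightarrow PQ$. The sum over $Q$ in (B1) is therefore at most $20(\|x\|^2-\|Tx\|^2)$.

For $P\sim\sigma$ we have $x(P\sigma)=x(P)$ and $\ell(\sigma)\le2\ell(P)+2\ell(P\sigma)$. Hence
$$\ell(\sigma)E^+_\sigma(x)\le16\,\ell[x]\le16\big(\|x\|^2-\|T^{\mathsf T}x\|^2\big).$$
This proves (B1).

Now let $t_\sigma=1-\langle A,B\rangle$, so that $\|A-B\|_2^2+\ell(\sigma)=2t_\sigma$. The inequalities $\mathrm{Tr}[(I\pm A)(I\mp B)]\ge0$ give $|a_I|\le t_\sigma$. Since also $|a_I|\le1$, we have $a_I^2\le t_\sigma$ and
$$\ell(\sigma)+\sum_{Q\ne I}(a_Q-b_Q)^2\ge t_\sigma .$$

Apply (A1) to the channel $\rho\mapsto\mathcal N(V^\dagger\rho V)$. Every non-identity string anticommutes with at least two of the $3n$ single-qubit Paulis, so $\sum_\sigma t_\sigma\ge4\epsilon$. Choosing $\sigma$ with $t_\sigma\ge4\epsilon/(3n)$ in (B1) gives (B2). ∎

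Let $u\in\mathcal H$ be the unit vector with $u(P)=(-1)^{|P|}/\sqrt{4^n-1}$ for $P\neq I$. Let $x^{(ij)}$ denote $x$ with qubits $i$ and $j$ exchanged, and put
$$\alpha(x)=\max_{i\ne j}\|x-x^{(ij)}\| .$$
For the group $\mathcal G_\pi$ we always have $\alpha(x)=0$.

**Lemma B.3** (At most one slow mode)**.** *For every $Q\ne I$ and $x\in\mathcal H$,*
$$\|x\|^2-\langle u,x\rangle^2\le60n\big(E_Q^+(x)+\alpha(x)^2\big).$$

*Proof.* Write $A$ for the support of $Q$, $E=E_Q^+(x)$ and $\alpha=\alpha(x)$.

*Odd $|A|$.* The strings $X_A,Y_A,Z_A$ anticommute pairwise. Call a string *neutral* if it commutes with all three. The other strings split into triples $\{P_0X_A,P_0Y_A,P_0Z_A\}$ with $P_0$ neutral. Each of $X_A,Y_A,Z_A$ anticommutes with two members of a triple and exchanges them. For real numbers, $\sum_{a<b}(x_a+x_b)^2\ge x_1^2+x_2^2+x_3^2$. Therefore
$$3E\ge2\sum_{P\text{ not neutral}}x(P)^2 .$$

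Let $\mu_j=\sum_{P:P_j\ne I}x(P)^2$ and fix $j\in A$. As $P_j$ ranges over $X,Y,Z$ with the other letters fixed, at most one choice is neutral. Hence $E\ge\frac49\mu_j$. For every $k$ we have $\sqrt{\mu_k}\le\sqrt{\mu_j}+\alpha$, so
$$\|x\|^2\le\sum_k\mu_k\le n\left(\tfrac92E+2\alpha^2\right).$$

*Even $|A|$.* If $P\sim Q$, then $|PQ|-|P|$ is odd. So $w(P)=(-1)^{|P|}x(P)$ satisfies $E_Q^-(w)=E$. We must bound $\mathrm{Var}(w)$, the squared distance of $w$ from the functions that are constant on non-identity strings.

Let $\tau_Q$ send $P$ to $PQ$ if $P\sim Q$, and fix $P$ otherwise. Set
$$e(\mathrm{supp}\,Q)=\|w-w\circ\tau_Q\|=\sqrt{E^-_Q(w)} .$$
If $Q\sim Q'$, then $\tau_Q\tau_{Q'}\tau_Q=\tau_{QQ'}$, so
$$e(\mathrm{supp}\,QQ')\le2e(\mathrm{supp}\,Q)+e(\mathrm{supp}\,Q').$$

Choose distinct $i,j\in A$. The pair $Z_A,\ Z_iX_{A\setminus\{i\}}$ gives $e(A\setminus\{i\})\le3\sqrt E$. The pair $Z_A,\ X_jZ_{A\setminus\{i,j\}}$ then gives $e(\{i,j\})\le5\sqrt E$. Any other pair of qubits is reached from $\{i,j\}$ by at most two transpositions, so $e(\{k,l\})\le5\sqrt E+4\alpha$ for all $k\ne l$.

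Let $\bar w$ be the average of $w$ over qubit permutations. Convexity and (F1) give, respectively,
$$E^-_{Z_1Z_2}(\bar w)\le(5\sqrt E+4\alpha)^2,\qquad\|w-\bar w\|^2\le n\alpha^2/4.\tag{B4}$$

It remains to bound $\mathrm{Var}(\bar w)$. We use the test-function method for birth–death chains [22]. For $1\le k\le n$, let $\bar w_k$ be the value of $\bar w$ on the $\nu_k=\binom nk3^k$ strings of weight $k$. Let $\delta_k=\bar w_{k+1}-\bar w_k$. Counting the strings that anticommute with $Z_1Z_2$ gives
$$E^-_{Z_1Z_2}(\bar w)=8\sum_{k=1}^{n-1}\binom{n-2}{k-1}3^{k-1}\delta_k^2=\frac8{9n(n-1)}\sum_{k=1}^{n-1}k(k+1)\nu_{k+1}\delta_k^2 .$$

Set $f_1=-\nu_2/\nu_1$ and $f_k=1-\nu_{k+1}/\nu_k$ for $k\ge2$, with $\nu_{n+1}=0$. Then $\sum_k\nu_kf_k=0$, and $\sum_{k>r}\nu_kf_k=\nu_{r+1}$ for $r\ge1$. Since $\nu_{k+1}/\nu_k=3(n-k)/(k+1)$,
$$f_{r+1}-f_r\ge\frac{3(n+1)}{(r+1)(r+2)}\ge\frac{n+1}{r(r+1)} .$$
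By Cauchy–Schwarz, $(\bar w_l-\bar w_k)^2\le(f_l-f_k)\sum_{k\le r<l}\delta_r^2/(f_{r+1}-f_r)$. Exchanging the order of summation,
$$\mathrm{Var}(\bar w)=\sum_{k<l}\frac{\nu_k\nu_l}{4^n-1}(\bar w_l-\bar w_k)^2\le\sum_r\frac{\nu_{r+1}\delta_r^2}{f_{r+1}-f_r}\le\frac{9n}8E^-_{Z_1Z_2}(\bar w).$$
With (B4), we get $\mathrm{Var}(w)=\mathrm{Var}(\bar w)+\|w-\bar w\|^2\le57nE+37n\alpha^2$. ∎

The next lemma is needed only for $\mathcal G_1$.

**Lemma B.4** (Interactions replace permutations)**.** *If $\eta=\eta(V)>0$, then $\alpha(x)^2\le288000\,n^4\Lambda(x)/\eta$.*

*Proof. Step 1.* We claim that for distinct $i,j\in A=\mathrm{supp}\,Q$,
$$\|x-x^{(ij)}\|^2\le72\min\{E_Q^+(x),E_Q^-(x)\}.\tag{B5}$$
Let $Q_1=Z_A$ and $Q_2=X_iX_jZ_{A\setminus\{i,j\}}$. Consider the strings $P$ with $P_i=Y$ and $P_j=I$ that commute with $Z_{A\setminus\{i,j\}}$. They make up at least $1/9$ of the strings with any given support that contains $i$ but not $j$.

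For such $P$ we have $P\sim Q_1$ and $PQ_1\sim Q_2$. The support of $PQ_1Q_2=PY_iY_j$ is that of $P$ with $i$ replaced by $j$. For either sign,
$$x(P)-x(PQ_1Q_2)=\big(x(P)\pm x(PQ_1)\big)\mp\big(x(PQ_1)\pm x(PQ_1Q_2)\big).$$
The squares of the left side thus sum to at most $4E^\pm_Q(x)$. A factor 9 for the fraction and a factor 2 for the supports that contain $j$ but not $i$ give (B5).

*Step 2.* Fix a nonempty proper set $\Omega$ of input qubits. For a single-qubit Pauli $\sigma$, write $B=V^\dagger\sigma V=B_1+B_2+B_\times$. Here $B_1$ collects the Pauli terms inside $\Omega$, $B_2$ those inside $\Omega^c$, and $B_\times$ those meeting both. Let $\xi=\max_\sigma\|B_\times\|_2$. We claim that
$$\xi^2\ge\kappa:=\eta/(100n^2).$$
This is immediate if $\xi>1/20$, so assume $\xi\le1/20$.

The operators $B_1$ and $B_2$ are normalized partial traces of $B$, so they are contractions. Since $B^2=I$,
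$$(B_1+B_2)^2-I=-(B_1+B_2)B_\times-B_\times B .$$
The part of the left side that meets both $\Omega$ and $\Omega^c$ is $2B_1B_2$. Hence $2\|B_1\|_2\|B_2\|_2\le3\xi$. The larger of these two norms exceeds $0.7$, so $B$ is within $3\xi$ of $B_1$ or of $B_2$.

The three Paulis of one qubit choose the same side. Otherwise two of them would have a commutator of norm at most $12\xi$, whereas that norm is 2.

Let $\Omega'$ be the set of output qubits that choose $\Omega$. Passing to complements if necessary, assume $|\Omega'|\ge|\Omega|$. For every string $Q$ inside $\Omega'$, telescoping shows that $V^\dagger QV$ is within $3n\xi$ of an operator on $\Omega$. The Choi marginal on $\Omega\cup\Omega'$ therefore has purity
$$2^{-|\Omega|-|\Omega'|}\sum_{P\text{ in }\Omega,\ Q\text{ in }\Omega'}(R_V)_{QP}^2\ge1-9n^2\xi^2 .$$
So $\eta\le9n^2\xi^2$, which proves the claim.

*Step 3.* We have $(a_Q+b_Q)^2+(a_Q-b_Q)^2\ge2b_Q^2$. By (B1), (B5) and Step 2, every cut is crossed by a pair $i,j$ with $\|x-x^{(ij)}\|^2\le720\Lambda(x)/\kappa$. These pairs form a connected graph. Every transposition is a product of fewer than $2n$ transpositions along its edges, so $\alpha(x)^2\le2880\,n^2\Lambda(x)/\kappa$. ∎

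**Lemma B.5** (The slow mode is barely excited)**.** *For all $k\ge0$, both $\langle u,T^kv\rangle^2$ and $\langle v,T^ku\rangle^2$ are at most $1/15$.*

*Proof.* Let $\Theta$ be the diagonal matrix with entries $(-1)^{|P|}$. It represents the spin flip $O\mapsto Y^{\otimes n}O^{\mathsf T}Y^{\otimes n}$. For every unitary $W$ we have $\Theta R_W=R_{\widetilde W}\Theta$, where $\widetilde W=Y^{\otimes n}\overline WY^{\otimes n}$ is again unitary.

Let $\mathcal A$ and $W$ be the random sequences with $k$ calls built from $\mathcal N$ and from $V$, with shared controls. Then
$$\sqrt{4^n-1}\,\langle u,T^kv\rangle=\mathbb E\,\mathrm{Tr}\big[\Theta R_{\mathcal A}D_vR_W^{\mathsf T}\big]=\mathbb E\,\mathrm{Tr}\big[D_v\Theta\,R_{\widetilde W}^{\mathsf T}R_{\mathcal A}\big],$$
$$\sqrt{4^n-1}\,\langle v,T^ku\rangle=\mathbb E\,\mathrm{Tr}\big[D_vR_{\mathcal A}\Theta R_W^{\mathsf T}\big]=\mathbb E\,\mathrm{Tr}\big[D_v\Theta\,R_{\mathcal A}R_{\widetilde W}^{\mathsf T}\big].$$
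Each expression equals $\sum_{P}(-1/3)^{|P|}(R_{\mathcal E})_{PP}-1$ for some channel $\mathcal E$.

By (A1), it suffices to evaluate this sum when $\mathcal E$ is conjugation by a Pauli string $Q$. It then factorizes over the qubits, with a factor $0$ where $Q_j=I$ and $4/3$ elsewhere. Both expressions therefore lie in $[-1,(4/3)^n-1]$. For $n\ge2$, their squares are at most $(4^n-1)/15$. ∎

We can now prove Theorem 1 and its counterpart in Theorem 3.

**Theorem B.1** (Soundness of the score)**.** *Let $0<\epsilon\le1$, and let $\mathcal N$ be a channel and $V$ a unitary with $C(\mathcal N,V)\ge\epsilon$. Put*
$$\Gamma=\frac{900n^2}{\epsilon}\ \text{ for }\mathcal G_\pi,\qquad\Gamma=\frac{900n^2}\epsilon+\frac{2\cdot10^7n^5}{\eta(V)}\ \text{ for }\mathcal G_1 .$$
*If $m\ge10n\Gamma$, then $S(\mathcal N,V)\le1.1$. The same bound holds for the unclipped score.*

*Proof.* Lemmas B.2–B.4 give
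$$\|x\|^2-\langle u,x\rangle^2\le\Gamma\Lambda(x)\qquad\text{for all }x\in\mathcal H.\tag{B6}$$
Let $x_k=T^kv$ and $h_k=\|x_k\|^2$. The sequence $h_k$ is non-increasing. For $k\ge1$,
$$\|T^{\mathsf T}x_k\|^2\ge2\langle T^{\mathsf T}x_k,x_{k-1}\rangle-\|x_{k-1}\|^2=2h_k-h_{k-1},$$
so $\Lambda(x_k)\le h_{k-1}-h_{k+1}$. By (B6) and Lemma B.5, $h_{k+1}-\frac1{15}\le\Gamma(h_{k-1}-h_{k+1})$. Equivalently,
$$h_{k+1}-\tfrac1{15}\le\frac\Gamma{\Gamma+1}\left(h_{k-1}-\tfrac1{15}\right).$$
For $r=\lceil2n(\Gamma+1)\rceil$ and $k\ge2r$, this yields $h_k\le\frac1{15}+e^{-2n}(4/3)^n\le\frac1{10}$.

The form $\Lambda$ and Lemma B.5 are symmetric under $T\leftrightarrow T^{\mathsf T}$, so the same bound holds for $\|(T^{\mathsf T})^kv\|^2$. Since $m\ge4r$,
$$\langle v,T^mv\rangle\le\|(T^{\mathsf T})^{2r}v\|\,\|T^{m-2r}v\|\le\tfrac1{10}.$$
Lemma A.1 completes the proof. ∎

### 4. Sample complexity analysis

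**Theorem B.2** (Learning without entangling gates)**.** *Fix a list of $M$ unitaries. Let $m=\lceil10n\Gamma\rceil$, with $\Gamma$ maximized over the list. Suppose that some member has cost at most $1/(120^2m)$ with respect to $\mathcal N$. From $N=\lceil800\ln(2M/\delta)\rceil$ shots, the algorithm returns $V$ with $C(\mathcal N,V)<\epsilon$ with probability at least $1-\delta$.*

*In particular, every circuit of at most $G$ two-qubit gates can be learned from $O\big(G\log(nGm)+\log(1/\delta)\big)$ shots. With $\mathcal G_\pi$ the shots have length $m=O(n^3/\epsilon)$. With $\mathcal G_1$, under the promise $\eta(U)\ge\eta$, they have length $m=O(n^3/\epsilon+n^6/\eta)$.*

*Proof.* By Lemma B.1, the promised member has mean score at least $1.3$. By Theorem B.1, every member of cost at least $\epsilon$ has mean score at most $1.1$. Hoeffding's inequality shows that all empirical means deviate by less than $0.1$, except with probability $2Me^{-N/800}\le\delta$. This proves the first claim.

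For circuits we use a covering net as in Refs. [1,20]. Enumerate the gate positions, and round each gate to the net (F2) with $\zeta=1/(240G\sqrt m)$. This divides the promised class into at most $(n^2(6/\zeta)^{32})^G$ cells. Put one member of each nonempty cell in the list. Two unitaries in the same cell satisfy
$$C(U,V)\le\|U-V\|_\infty^2\le(2G\zeta)^2=1/(120^2m),$$
so the first claim applies. ∎

## Appendix C: Short sequences fail in learning polynomial-size circuits

Our hard instances adapt the GHZ-like unitaries of Ref. [1]. Let
$$U_\pm=W\,\frac{I\pm iZ^{\otimes n}}{\sqrt2}\,W'$$
for unitaries $W$ and $W'$. Since $\langle U_+,U_-\rangle=0$, no $V$ has cost at most $1/4$ with respect to both. If a learner reaches that cost with probability $2/3$ on each, the two laws of its data have total variation distance at least $1/3$.

Fix the controls of a shot with $m$ calls. Its final state is $2^{-m/2}\sum_{\beta\in\{0,1\}^m}(\pm i)^{|\beta|}\psi_\beta$, where $\psi_\beta$ uses $W(Z^{\otimes n})^{\beta_s}W'$ at call $s$. Define
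$$\mathcal B(\psi,\psi')=\sum_z|\langle z|\psi\rangle\langle z|\psi'\rangle| ,$$
which is multiplicative over tensor products. The diagonal terms of the outcome probabilities do not depend on the sign, so
$$\mathrm{TV}(p_{U_+},p_{U_-})\le2^{-m}\sum_{\beta\ne\beta'}\mathcal B(\psi_\beta,\psi_{\beta'}).\tag{C1}$$

### 1. Warm-up example

**Lemma C.1.** *Let $W=W'=I$, and draw the controls uniformly from $\mathcal G_1$ or $\mathcal G_\pi$. The two laws of a shot have total variation distance at most $2^m(0.97)^n$.*

*Proof.* Condition on the permutations and follow each qubit along its path. The paths receive independent Clifford gates. Fix $\beta\ne\beta'$ and consider the last call at which they differ.

On each path, the two Bloch vectors lie along coordinate axes. A random Clifford gate acts on both, and then $Z$ acts on one. They end up equal with probability $1/3$ if they were equal, $2/3$ if they were opposite, and $0$ if they were perpendicular.

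If they are unequal, they remain so. With probability $1/3$ the final measurement is along the axis of the first vector, and then $\mathcal B\le1/\sqrt2$. Each path thus has $\mathbb E\mathcal B\le1-\frac19(1-1/\sqrt2)<0.97$. Now apply (C1). ∎

The shot length in Theorem 1 therefore cannot be $o(n)$.

### 2. General case

A *non-adaptive single-qubit protocol* fixes all its shots before seeing any outcome, possibly at random. Each shot starts in $|0^n\rangle$ and ends with a computational-basis measurement. Its controls $L_s$ are arbitrary tensor products of single-qubit unitaries.

**Theorem C.1.** *There is a constant $c>0$ for which the following holds. Suppose that a non-adaptive single-qubit protocol makes at most $cn/\log n$ calls per shot. Suppose that it reaches cost at most $1/4$, with probability at least $2/3$, on every circuit $U$ of $O(n^{21})$ gates with $\eta(U)\ge1/10$. Then it uses $2^{\Omega(n/\log n)}$ shots.*

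*Proof.* Let $r=\lceil5\log_2n\rceil$. Divide the qubits into $\lfloor n/r\rfloor$ blocks of between $r$ and $2r$ qubits. Let $W$ and $W'$ be tensor products of independent Haar unitaries on these blocks. A unitary on $k$ qubits needs $O(4^k)$ gates, so $U_\pm$ has $O(n^{21})$ gates.

*The promise holds with probability $1-o(1)$.* Each Haar unitary acts on its own group of qubits of the Choi state. Fix a cut of that state.

Suppose first that the cut splits some group into parts of dimensions $d_1,d_2\ge2$. Averaging the swap operator of the first part over that group's unitary gives a nonnegative combination of the identity and the swap of the whole group. The coefficients sum to $(d_1+d_2)/(d_1d_2+1)\le4/5$. So the expected purity is at most $4/5$.

If the cut splits no group, the purity is that of the stabilizer state $(\Phi_+^{\otimes n}\pm i\Phi_-^{\otimes n})/\sqrt2$, where $\Phi_\pm=(|00\rangle\pm|11\rangle)/\sqrt2$. This state is entangled across every cut, so its purity is at most $1/2$.

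The purity is $O(\sqrt{n/2^r})$-Lipschitz in the Haar unitaries. By (F3) and a union bound over the $4^n$ cuts, all purities are at most $9/10$ with probability $1-o(1)$.

*Different branches hardly interfere.* Fix the controls of a shot with $m\le n$ calls, two strings $\beta\ne\beta'$, and one block of dimension $d\ge n^5$. In this part, $W$, $W'$ and $L_s$ denote the factors on that block, and $Z$ acts on each of its qubits. The two branches make $K\le2m$ applications of $W$. These form a tree with a common trunk and two leaves. Number them so that parents come first.

We couple their outputs to independent uniform unit vectors $\phi_1,\dots,\phi_K$. If application $j$ occurs at call $s$, define its idealized input as
$$\theta_j=Z^{\beta_s}W'L_{s-1}\phi_{\mathrm{parent}(j)},$$
with $\beta'$ in place of $\beta$ on the second branch. For $s=1$ the parent vector is $|0\cdots0\rangle$. Let $\hat\theta_j$ be the Gram–Schmidt orthonormalization of these inputs.

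Given $W'$ and the construction so far, $W\hat\theta_j$ is uniform on the unit sphere orthogonal to the earlier vectors $W\hat\theta_i$. Let $\Pi$ project onto the span of those earlier vectors. Draw a fresh uniform unit vector $\gamma_j$ and set
$$\phi_j=\Pi\gamma_j+\|(I-\Pi)\gamma_j\|\,W\hat\theta_j .$$
Then $\phi_j$ is uniform and independent of the past, and $\mathbb E\|\phi_j-W\hat\theta_j\|^2\le2K/d$.

For $i\ne j$ we have $\mathbb E|\langle\theta_i|\theta_j\rangle|^2\le1/d$. If their parents differ, this holds because the later parent is an independent uniform vector. If they share a parent, the inner product is the expectation of $Z$ in a uniform vector, whose second moment is $1/(d+1)$.

Put $\zeta=Kn^{1/4}/\sqrt d$. By Markov's inequality, with probability $1-o(1)$ the Gram matrix of the $\theta_j$ is within $\zeta$ of the identity in Frobenius norm, and $\|\phi_j-W\hat\theta_j\|\le\zeta$ for all $j$. On this event $\|\theta_j-\hat\theta_j\|=O(\zeta)$, so $\|W\theta_j-\phi_j\|=O(\zeta)$. These errors add along a branch to $O(m\zeta)=o(1)$.

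With probability $1-o(1)$, the two final block states are therefore within $o(1)$ of two independent uniform vectors. For such vectors $\mathbb E\mathcal B=\pi/4+o(1)$. So $\mathbb E\mathcal B\le0.9$ on each block for large $n$, uniformly in the controls.

*Conclusion.* The blocks are independent, so (C1) bounds the expected total variation distance of one shot by $2^m(0.9)^{\lfloor n/r\rfloor}$. The controls are chosen independently of $W$ and $W'$. Given the controls and the target, the shots are independent, so their distances add up to a bound on the total distance. A successful protocol with $N$ shots of length at most $m$ must satisfy
$$N\,2^m(0.9)^{\lfloor n/r\rfloor}\ge\tfrac13-o(1).$$
For $m\le cn/\log n$ with $c$ small enough, this gives $N=2^{\Omega(n/\log n)}$. ∎
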